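\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Positive semidefiniteness and the limits of\\ realized range-based covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polarization turns the realized range into a covariance estimator that is about five times more precise than realized covariance. We determine how much of such a gain is compatible with a positive semidefinite matrix. The analysis is carried out at $d$ independent standard Brownian motions, observed over $n$ intervals with $d/n\to\gamma$. We find the limit of the smallest eigenvalue of the symmetrically polarized realized range. We then give a variance bound for locally unbiased, positive semidefinite estimators that are pairwise, meaning that each covariance is computed from portfolios of the two assets concerned. The bound is sharp, except possibly at one critical ratio $\gamma_c$. With $2\le m<\infty$ returns per interval, $\gamma_c\le m$. Above $\gamma_c$, no such estimator based on ranges has mean squared error of order $1/n$, and none based on open-high-low-close bars improves on realized covariance. For the ranges of sums and differences, $\gamma_c$ is finite even if the paths are fully observed. For single-asset bars and finite $m$, $\gamma_c$ has a closed form, and the gain of any locally unbiased, positive semidefinite estimator, pairwise or not, is $O(1/\gamma)$.
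\end{abstract}

\section{Introduction}
Portfolio choice and risk management use covariance matrices of many assets. These matrices must be positive semidefinite (PSD), since otherwise some portfolio is assigned a negative variance. \textit{Realized covariance} ($RC$), the sum of outer products of intraday returns, is PSD in every dimension.

In one dimension, highs and lows are much more informative than returns. This goes back to Parkinson (1980) and Garman and Klass (1980). Christensen and Podolskij (2007), henceforth CP, proved that the \textit{realized range-based variance} ($RRV$) has the variance factor $\Lambda\simeq0.4073$, against $2$ for realized variance; see also Martens and van Dijk (2007). Li, Wang and Zhang (2024) and Bollerslev, Li and Li (2024) have since developed optimal estimators of spot volatility from open-high-low-close bars.

CP end by proposing a multivariate extension through the polarization identities. Brandt and Diebold (2006) used this device for exchange rates, and Bannouh, van Dijk and Martens (2009) developed the intraday version, called the realized co-range. Rogers and Zhou (2008) and Simsek (2025) work instead with the bars of the individual assets. It has long been recognized that a polarized matrix need not be PSD. We know of no result that says in which dimension this happens, or whether a better formula could avoid it.

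This paper answers both questions for $d$ independent Brownian motions and $n$ intervals. First, the usual co-range becomes indefinite when $d$ is of order $\sqrt n$, while a symmetric version remains positive definite until $d$ is of order $n$. Second, we derive a Cram\'er--Rao bound under the PSD constraint for all estimators that are computed pair by pair. Third, we show that the constraint removes the entire advantage of highs and lows at a finite value of $d/n$. Fourth, for single-asset bars we compute that value and give a bound that also covers estimators which are not pairwise. The lower bounds apply in any model that contains Brownian motions with a covariance matrix near the identity. The positive results are proved at the identity only.

The proofs build on random matrix theory. For kernels of finite rank, our eigenvalue formula is the edge of a law of Marchenko and Pastur (1967), whose support was described by Silverstein and Choi (1995). Cheng and Singer (2013) and Fan and Montanari (2019) study a related model, in which the entries are nonlinear functions of an inner product. Our use of Hermite expansions to exploit positivity is in the spirit of Schoenberg (1942). The new step is to show that the same edge constrains an arbitrary pairwise estimator, and to turn this constraint into an efficiency bound.

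Section 2 sets up the model and states the general results. Section 3 applies them to single-asset bars, and Section 4 concludes. All proofs are in the Appendix.

\section{A high-dimensional framework}
Let $p=(p^1,\dots,p^d)$ be a Brownian motion on $[0,1]$ with covariance matrix $\Sigma$. Probabilities and expectations are taken at $\Sigma=\Id$ unless we say otherwise. The day is divided into $n$ intervals, each containing $m$ equidistant returns. The number $m\in\{2,3,\dots,\infty\}$ is fixed, and $m=\infty$ denotes a continuous record. The normalized path of asset $j$ in interval $i$ is
\begin{equation}
\omega_j^i(t)=\sqrt n\,\bigl(p^j_{(i-1+t)/n}-p^j_{(i-1)/n}\bigr),
\end{equation}
where $t\in\{0,1/m,\dots,1\}$, or $t\in[0,1]$ if $m=\infty$. These paths are independent with a common law $\mu$. For a path $x$, we write $e(x)=x(1)$ for its return and $R(x)=\max x-\min x$ for its range. Its \textit{bar} is $(\max x,\min x,e(x))$. As in CP, $\lambda_{2,m}=\int R^2\,\mathrm d\mu$.

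A \textit{kernel} is a function $\kappa\in L^2(\mu\otimes\mu)$ that is symmetric and odd in each argument. We use the norm and inner product of $L^2(\mu\otimes\mu)$, and $\kappa_1,\kappa_2,\dots$ are the eigenvalues of the associated integral operator. Set $f(x)=x^2/(1+x)$ for $x>-1$ and $f(x)=\infty$ otherwise. For $\gamma\in(0,\infty)$, define
\begin{equation}\label{Psi}
F(\kappa)=\sum_a f(\kappa_a),\qquad
\Psi_\gamma(\kappa)=\inf_{t>0}\,t\{\gamma+F(\kappa/t)\}
=\inf_t\Bigl\{\gamma t+\sum_a\frac{\kappa_a^2}{t+\kappa_a}\Bigr\}.
\end{equation}
The last infimum is over $t>0$ such that $t+\kappa_a>0$ for all $a$.

\subsection{Return-based estimation of covariance}
Realized covariance has the entries
\begin{equation}
RC_{jk}=\frac1n\sum_{i=1}^n e(\omega_j^i)e(\omega_k^i).
\end{equation}
It averages the kernel $e\otimes e$ over the intervals, and $n\E[RC_{12}^2]=1$. This variance factor is our benchmark. If $d/n\to\gamma$, the smallest eigenvalue of $RC$ has the classical limit $(1-\sqrt\gamma)_+^2$, which equals $1-\Psi_\gamma(e\otimes e)$.

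\subsection{Range-based estimation of covariance}
\subsubsection{The polarization identities}
Polarizing $RRV$ in the two standard ways gives
\begin{equation}
\kappa^+(x,y)=\frac{R(x+y)^2-R(x)^2-R(y)^2}{2\lambda_{2,m}},\qquad
\kappa^R(x,y)=\frac{R(x+y)^2-R(x-y)^2}{4\lambda_{2,m}}.
\end{equation}
Let $RRC^+$ and $RRC$ be the matrices with entries $n^{-1}\sum_i\kappa^+(\omega_j^i,\omega_k^i)$ and $n^{-1}\sum_i\kappa^R(\omega_j^i,\omega_k^i)$. Both are unbiased for every $\Sigma$ and have $RRV$ on the diagonal. The first is the equally weighted realized co-range. For $m=\infty$, the second has the variance factor $\|\kappa^R\|^2=\Lambda/2\simeq0.204$.

\begin{theorem}\label{T1}
Let $2\le m\le\infty$ and $d,n\to\infty$.

(i) There is a constant $\eta_m>0$ such that
\begin{equation}
\lambda_{\min}(RRC^+)=1-\bigl(\eta_m+o_p(1)\bigr)\,d/\sqrt n .
\end{equation}

(ii) If $d/n\to\gamma\in(0,\infty)$, then
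\begin{equation}
\lambda_{\min}(RRC)\pto1-\Psi_\gamma(\kappa^R).
\end{equation}
The limit is strictly decreasing in $\gamma$ and changes sign at a point $\gamma_R\in(0,\infty)$. For $m=\infty$, we have $\gamma_R>1.2$.
\end{theorem}

The choice of identity therefore changes the order of the feasible dimension. With a continuous record, $RRC$ is even positive definite in some dimensions where $RC$ is singular. It does fail eventually, and we next ask whether this can be avoided.

\subsubsection{Pairwise estimators}
Let $\mathcal W\subset\mathbb R^2\setminus\{0\}$ be a non-empty finite set of portfolio weights. We assume that it is closed under swapping the coordinates and changing the sign of either one. For lower bounds this is no restriction, since $\mathcal W$ can be enlarged.

\medskip\noindent\textbf{Assumption (D)}: \textit{The data $D(x,y)$ on a pair of paths are either the ranges or the bars of the portfolios $ax+by$, $(a,b)\in\mathcal W$. If $m=\infty$, they are the ranges of $x+y$ and $x-y$.}

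\begin{definition}
A symmetric matrix $K$ is a \textup{pairwise estimator} if, for $j\ne k$, $K_{jk}$ is a function of $(D(\omega_j^i,\omega_k^i))_{i\le n}$, and $K_{jj}$ is a function of $(\omega_j^i)_{i\le n}$ with $\E[(K_{jj}-1)^2]\to0$. The two functions may depend on $n$ and $d$, but not on $j$ and $k$. The \textup{variance factor} is $v(K)=\limsup n\E[K_{12}^2]$. The estimator is \textup{locally unbiased} if the derivative of the mean of $K_{12}$ with respect to $\Sigma_{12}$, at $\Sigma=\Id$, tends to one.
\end{definition}

A pairwise estimator need not be a sum over intervals. Local unbiasedness is the usual condition behind a Cram\'er--Rao bound, and it rules out shrinking the covariances by a fixed factor.

Under (D), the likelihood ratio of $D$ is differentiable in $L^2$ at zero correlation. Its derivative is the score $S$, and $\I=\|S\|^2$ is the Fisher information. The score belongs to the space $\K$ of kernels that are functions of $D$. If $m<\infty$ and $\xi(x)\in\mathbb R^m$ is the vector of standardized increments of $x$, then
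\begin{equation}\label{score}
S=\E[\xi(x)'\xi(y)\mid D].
\end{equation}

\subsubsection{An efficiency bound}
Without the PSD constraint, the best variance factor is $1/\I$. To account for the constraint, put
\begin{align}
V(\gamma)&=\inf\bigl\{\|\kappa\|^2:\ \kappa\in\K,\ \ip\kappa S=1,\ \Psi_\gamma(\kappa)\le1\bigr\},\label{V}\\
\gamma_c&=\sup\bigl\{\ip AS-F(A):\ A\in\K\bigr\},\label{gc}
\end{align}
with $\inf\emptyset=\infty$.

\begin{theorem}\label{T2}
Assume (D), and let $d/n\to\gamma\in(0,\infty)$.

(i) If $K$ is a locally unbiased pairwise estimator with $v(K)<V(\gamma)$, then for some $c>0$,
\begin{equation}
\P(K\text{ has at least }cd\text{ negative eigenvalues})\to1 .
\end{equation}

(ii) If $\gamma<\gamma_c$, then $V(\gamma)<\infty$. For each $\epsilon>0$, there is a locally unbiased pairwise estimator with $v(K)\le V(\gamma)+\epsilon$ whose smallest eigenvalue converges in probability to a positive constant.
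\end{theorem}

The function $V$ is nondecreasing, and it equals $1/\I$ for small $\gamma$.

\subsubsection{The critical dimension}
One might expect the gain over $RC$ to fade gradually as $\gamma\to\infty$. Our main result shows that it ends at a finite ratio.

\begin{theorem}\label{T3}
Assume (D). Then $\gamma_c<\infty$ and $\gamma_c\le m$. For every $\gamma>\gamma_c$,
\begin{equation}
V(\gamma)=\begin{cases}\infty&\text{if the data are ranges},\\ 1&\text{if the data are bars}.\end{cases}
\end{equation}
If the data are bars and $\I>1$, then $V(\gamma)<1$ for every $\gamma<\gamma_c$.
\end{theorem}

Thus, above $\gamma_c$, realized covariance is efficient among locally unbiased, pairwise PSD estimators based on bars, although it ignores every high and low.

\begin{remark}
The loss is not caused by rank deficiency. Realized covariance computed from all $mn$ returns is pairwise and PSD, with variance factor $1/m$ in every dimension. The cause is that the constraint forces the kernel to be bilinear when $\gamma>\gamma_c$, and the only bilinear kernels that can be read from bars are the multiples of $e\otimes e$.
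\end{remark}

\section{Application: Single-asset bars}
Data vendors usually report one bar per asset and interval. This corresponds to $\mathcal W=\{(\pm1,0),(0,\pm1)\}$. Let $\Xi(x)=\E[\xi(x)\mid\text{bar of }x]$, and denote the eigenvalues of its covariance matrix by $c_1\ge\dots\ge c_m$. They are the squared canonical correlations between the increments and the functions of the bar.

\begin{theorem}\label{T4}
Let $2\le m<\infty$, and suppose the data are single-asset bars.

(i) We have $c_1=1>c_2$, $\I=\sum_ac_a^2$, and
\begin{equation}
\gamma_c=\sum_{a=1}^m\bigl(1-\sqrt{1-c_a}\bigr)^2,\qquad
\frac{\I+3}{4}\le\gamma_c\le\I\le8\log(2m+2).
\end{equation}

(ii) Let $d/n\to\gamma\in(0,\infty)$, and let $K$ be any PSD matrix computed from the bars of all $d$ assets. Assume that $d^{-1}\sum_j\E[(K_{jj}-1)^2]\to0$. Assume also that the derivative of the mean of $K_{jk}$ with respect to $\Sigma_{jk}$ at $\Sigma=\Id$, averaged over $j\ne k$, tends to one. Then, with $b=mc_2/(1-c_2)$,
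\begin{equation}
\liminf_{n\to\infty}\frac{n}{d(d-1)}\sum_{j\ne k}\E[K_{jk}^2]\ \ge\ 1-\frac{b^2+4b}{\gamma}.
\end{equation}
\end{theorem}

By part (i), if the bars allow an $\I$-fold gain for two assets, then pairwise PSD estimators have lost all of it once $d/n$ exceeds $\I$. Part (ii) covers spectral corrections and any other joint processing of the bars, provided they preserve local unbiasedness.

The case $m=2$ can be solved by hand. Let $\beta=(\xi_1-\xi_2)/\sqrt2$. The bar reveals $\beta$ when $|\beta|>|e|$. Otherwise the conditional mean of $\beta$ is zero. Hence $c_2=\E[\beta^21_{\{|\beta|>|e|\}}]=1/2+1/\pi$, and
\begin{equation}
1/\I\simeq0.599,\qquad\gamma_c=1+\Bigl(1-\sqrt{1/2-1/\pi}\Bigr)^2\simeq1.329 .
\end{equation}
Taking $t=1/(3\I)$ in \eqref{Psi} gives $\Psi_1(S/\I)<1$, so the full gain is available for $\gamma\le1$. With the $n=78$ five-minute intervals used by CP, these two ratios correspond to a 40\% reduction in variance for 78 assets and no reduction for 104.

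\section{Conclusions and directions for future research}
For locally unbiased pairwise estimators, positive semidefiniteness costs nothing when $d/n$ is small. Above a finite ratio it costs the whole advantage of highs and lows. Between these regimes, the best variance factor is the value of the convex program \eqref{V}.

Several questions remain open. For $m=\infty$, we have treated only the ranges of sums and differences, and our proof that $\gamma_c$ is finite gives no numerical upper bound. The estimators in Theorem \ref{T2}(ii) are tailored to $\Sigma=\Id$, and the bound for other covariance matrices is unknown. Finally, our bounds do not cover estimators of $\Sigma_{jk}$ that use the ranges of portfolios formed with a third asset.

\appendix
\section{Appendix}
We begin with two facts that are used throughout. For a matrix, $\|\cdot\|$ is the operator norm.

By the inequalities of Jensen and Bessel,
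\begin{equation}\label{Peierls}
F(A)=\sup\sum_af(\ip{A\psi_a}{\psi_a}),
\end{equation}
where the supremum is over orthonormal systems in $L^2(\mu)$. So $F$ is convex, and $\Psi_\gamma$ is convex and positively homogeneous. The choice $t=(1+\gamma^{-1/2})\|\kappa\|$ gives $\Psi_\gamma(\kappa)\le(\gamma+2\sqrt\gamma)\|\kappa\|$. It follows that $\Psi_\gamma$ is Lipschitz and weakly lower semicontinuous.

Next, we verify the $L^2$-differentiability of the likelihood ratio. For $m<\infty$, it is inherited from the Gaussian increments. For $m=\infty$ and correlation $\rho$, the paths $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$ are independent Brownian motions with variances $1\pm\rho$. The distribution function of $R$ under $\mu$ is log-concave, because $R$ is a seminorm of a Gaussian vector. It is also less than one, so the density $\varrho$ is positive on $(0,\infty)$. Feller's (1951) series and its Poisson transform are
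\[
\varrho(r)=\frac{8}{\sqrt{2\pi}}\sum_{l\ge1}(-1)^{l-1}l^2\exp\Bigl(-\frac{l^2r^2}2\Bigr),\qquad
\mu(R\le r)=\sum_{l=1,3,\dots}\Bigl(\frac8{r^2}+\frac8{l^2\pi^2}\Bigr)\exp\Bigl(-\frac{l^2\pi^2}{2r^2}\Bigr).
\]
They give $|r\varrho'(r)/\varrho(r)|\le C(r^2+r^{-2})$, and they show that $R^2+R^{-2}$ has an exponential moment. Dominated convergence proves the claim. Local unbiasedness therefore reads
\begin{equation}\label{LU}
\E\Bigl[K_{12}\sum_{i=1}^nS(\omega_1^i,\omega_2^i)\Bigr]\to1 .
\end{equation}
Since the polarized range is unbiased, $\ip{\kappa^R}S=1$ whenever $\kappa^R\in\K$. The same holds for $e\otimes e$.

\subsection{Proof of Theorem \ref{T1}}
The proof uses three lemmas, which also serve for the later theorems. We call a kernel \textit{bilinear} if its eigenfunctions with non-zero eigenvalue lie in the first Wiener chaos.

\begin{lemma}\label{L1}
Assume (D), and let $\kappa\in\K$.

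(a) If $\kappa$ is bilinear, then it is a multiple of $e\otimes e$ for bar data and zero for range data.

(b) If $\kappa$ is a PSD operator with $\tr\kappa\le1$ and $\ip\kappa S=1$, then it is bilinear.
\end{lemma}

\pf (a) Let $m<\infty$, so that $\kappa=\xi(x)'Q\xi(y)$ with $Q$ symmetric. Choose two linear paths for which no portfolio in $\mathcal W$ has slope zero. In a neighborhood of this pair all portfolios are monotone, so $D$ is a function of $(e(x),e(y))$. The polynomial $\kappa$ is then a function of the two returns on an open set. This forces $Qh=0$ whenever the coordinates of $h$ sum to zero, so $\kappa$ is a multiple of $e\otimes e$. Interchanging the last two points of both paths preserves null sets and all ranges, but it changes $e\otimes e$. Hence the multiple is zero for range data.

Let $m=\infty$, and write $\kappa=\sum_a\kappa_a\ell_a\otimes\ell_a$ with Wiener integrals $\ell_a$. Then $2\kappa=q(u)-q(v)$, where $q=\sum_a\kappa_a(\ell_a^2-1)$. Conditioning on $u$ shows that $q(u)$ is a function of $R(u)$. Take a Cameron--Martin function $h$ that is constant on one half of $[0,1]$. With positive probability, both extremes of $u$ lie in the interior of that half, and then $R(u+th)$ is constant for small $|t|$. By the Cameron--Martin theorem and Fubini's theorem, the quadratic polynomial $t\mapsto q(u+th)$ is constant for almost every such $u$. Its linear coefficient $2\sum_a\kappa_a\ell_a(h)\ell_a(u)$ is thus a centered Gaussian variable with an atom at zero. So $\kappa_a\ell_a(h)=0$ for all $a$. These $h$ span the Cameron--Martin space, and $\kappa=0$ follows.

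(b) For $m<\infty$, \eqref{score} gives $\sum_{l\le m}\ip{\kappa\xi_l}{\xi_l}=1$. The linear functions exhaust the trace, so $\kappa$ vanishes on their orthogonal complement.

For $m=\infty$, write $\kappa=\theta(D)$ and $\Phi=(\sqrt{\kappa_a}\phi_a)_a$, where the $\phi_a$ are the eigenfunctions. Then
\begin{equation}\label{feature}
\theta(D(x,y))=\ip{\Phi(x)}{\Phi(y)}_{\ell^2}\qquad\mu\otimes\mu\text{-almost everywhere}.
\end{equation}
We must extend this to correlated paths, whose law is singular to $\mu\otimes\mu$. Let $u,v$ be independent standard Brownian motions, let $|\rho|<1$, and let $\Pi_N$ denote linear interpolation on the grid of mesh $1/N$. Set
\[
u_N=u+(\sqrt{1+\rho}-1)\Pi_Nu,\qquad v_N=v+(\sqrt{1-\rho}-1)\Pi_Nv,
\]
and $x_N=(u_N+v_N)/\sqrt2$, $y_N=(u_N-v_N)/\sqrt2$. Each of $x_N,y_N$ has law $\mu$, and their joint law is equivalent to $\mu\otimes\mu$. They converge uniformly to a pair $(x_\infty,y_\infty)$ with correlation $\rho$. Approximating $\Phi$ by continuous functions shows that $\Phi(x_N)\to\Phi(x_\infty)$ and $\Phi(y_N)\to\Phi(y_\infty)$ in $L^2$.

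The distribution functions of the independent variables $R(u_N)$ and $R(v_N)$ are log-concave and converge pointwise to smooth limits. Their derivatives therefore converge almost everywhere. By Scheff\'e's lemma, the law of $D(x_N,y_N)$ converges in total variation. Lusin's theorem now gives $\theta(D(x_N,y_N))\pto\theta(D(x_\infty,y_\infty))$.

Thus \eqref{feature} holds under correlation $\rho$. By Mehler's formula, the mean of $\theta(D)$ is $\sum_l\rho^l\|\Phi_l\|^2$, where $\Phi_l$ is the component of $\Phi$ in the $l$th chaos. Differentiating at zero gives $\|\Phi_1\|^2=\ip\kappa S=1$. Since $\|\Phi\|^2=\tr\kappa\le1$, we obtain $\Phi=\Phi_1$.\done

The next two lemmas share some notation. Given bounded, odd, orthonormal functions $\phi_1,\dots,\phi_r$ and non-zero numbers $t_1,\dots,t_r$, let $Z$ be the $d\times nr$ matrix with rows $Z_j=(\phi_a(\omega_j^i))_{i,a}$. Put
\begin{equation}\label{M}
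T=\operatorname{diag}(t_1,\dots,t_r),\qquad\tau=\tr T,\qquad\T=\Id_n\otimes T,\qquad M=Z\T Z'/n .
\end{equation}
The matrix $Z$ consists of $r$ submatrices, each with independent, bounded, centered entries. So $\|Z\|/\sqrt n$ is bounded in every $L^q$, and it is at most a constant $L$ with probability tending to one.

\begin{lemma}\label{L2}
Let $d/n\to\gamma$. Let $\kappa$ be a continuous kernel with $|\kappa(x,y)|\le H(x)H(y)$, where $H(x)=C(1+\sup|x|)$ and $C\ge1$. Let $B(\kappa)$ have zero diagonal and entries $n^{-1}\sum_i\kappa(\omega_j^i,\omega_k^i)$ elsewhere. Then $\lambda_{\min}(B(\kappa))\ge-\Psi_\gamma(\kappa)-o_p(1)$.
\end{lemma}

\pf \textit{Part I: Reduction to finite rank.} Fix $\epsilon>0$, and choose a compact symmetric set $\mathcal C$ of paths with $\|H1_{\mathcal C^c}\|\le\epsilon$. By the Stone--Weierstrass theorem and symmetrization, there is a kernel $\kappa^0$ of finite rank, with bounded eigenfunctions, that is within $\epsilon$ of $\kappa$ on $\mathcal C^2$ and zero elsewhere. With $H_0=\epsilon+H1_{\mathcal C^c}$,
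\begin{equation}\label{envelope}
|\kappa-\kappa^0|\le H_0\otimes H+H\otimes H_0,\qquad\|H_0\|\le2\epsilon .
\end{equation}
Multiply the paths by independent random signs $\varepsilon_j^i$, which does not change their law. Because the kernels are odd, the signs factor out. Every product of signs has a nonnegative mean, so expanding the trace and applying \eqref{envelope} gives
\[
\E\tr B(\kappa-\kappa^0)^{2q}\le n^{-2q}\,\E\tr(XY'+YX')^{2q}.
\]
Here $X_{ji}=\varepsilon_j^iH_0(\omega_j^i)$ and $Y_{ji}=\varepsilon_j^iH(\omega_j^i)$.

Seginer (2000) proved that, for a $d\times n$ matrix with i.i.d.\ centered entries and $h\le2\log\max(d,n)$, the $L^h$ norm of the operator norm is at most a universal constant times that of the largest row or column length. Take $q=\lfloor(\log d)/2\rfloor$ and $h=4q$. The entries are sub-Gaussian, so Bernstein's inequality bounds the $L^h$ norm of $\|X\|$ by $C(\sqrt d+\sqrt n)(\|H_0\|+o(1))$, and similarly for $Y$. As $d^{1/(2q)}$ is bounded, we obtain $\limsup\E\|B(\kappa-\kappa^0)\|\le C'\epsilon$, with $C'$ independent of $\epsilon$.

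Since $\Psi_\gamma$ is Lipschitz, it suffices to treat $\kappa^0=\sum_at_a\phi_a\otimes\phi_a$. The diagonal entries of $M$ converge uniformly to $\tau$, by Hoeffding's inequality. We must therefore show that, for each $t>0$ with $t+T\succ0$,
\begin{equation}\label{edge}
\lambda_{\min}(M)\ge x_t-o_p(1),\qquad x_t=\sum_a\frac{t\,t_a}{t+t_a}-\gamma t .
\end{equation}

\textit{Part II: Gaussian entries.} Suppose first that $Z$ has i.i.d.\ $N(0,1)$ entries, and let $g\in\mathbb R^{nr}$ and $h\in\mathbb R^d$ be independent standard Gaussian vectors. Choose $L$ so that $\|Z\|,|g|,|h|\le L\sqrt n$ with probability tending to one. Let $w$ range over unit vectors, and let $|y|\le L\sqrt n$ and $|u|\le3L\sqrt n$. Taking $y=Z'w$ shows that
\[
\frac nt\lambda_{\min}(M)\ge\min_{w,y}\max_u\bigl\{w'Zu-y'u+y'\T y/t\bigr\}.
\]
By Gordon's (1988) min-max comparison, the probability that this min-max falls below a given level is at most twice the corresponding probability with $w'Zu$ replaced by $g'u+|u|h'w$. After this replacement, the maximum over $u$ is at least
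\[
y'\T y/t+3L\sqrt n\,(|g-y|-|h|)_+\ \ge\ y'\T y/t+|g-y|^2-|h|^2\ \ge\ g'\T(t+\T)^{-1}g-|h|^2 .
\]
The law of large numbers gives \eqref{edge}.

\textit{Part III: Universality.} We use the following theorem of Brailovskaya and van Handel (2024). Let $X$ be a symmetric $N\times N$ matrix such that $X-\E X$ is a sum of independent centered symmetric matrices of norm at most $\bar R$. Put $\sigma^2=\|\E(X-\E X)^2\|$ and $\sigma_*^2=\sup_{|v|=|w|=1}\operatorname{var}(v'Xw)$. With probability at least $1-N\exp(-s)$, the spectrum of $X$ is within Hausdorff distance
\[
C\bigl(\sigma_*s^{1/2}+\bar R^{1/3}\sigma^{2/3}s^{2/3}+\bar Rs\bigr)
\]
of the spectrum of a Gaussian matrix with the same mean and covariance.

Apply this with $s=2\log N$ to
\[
X_x=\begin{pmatrix}-x\,\Id&Z/\sqrt n\\ Z'/\sqrt n&-\T^{-1}\end{pmatrix},
\]
using one summand for each $(i,j)$. Then $\sigma=O(1)$ and $\sigma_*,\bar R=O(n^{-1/2})$, and the Gaussian counterpart is that of Part II. The Schur complement of the lower block is $M-x$. Hence, for $x$ in a compact interval $J\subset(-\infty,x_t)$, the inverse of the Gaussian counterpart is bounded by a constant with probability tending to one. The theorem transfers this bound to $X_x$ on any finite grid in $J$. Since $X_x$ is Lipschitz in $x$, the matrix $M$ has no eigenvalue in $J$ with probability tending to one. Together with $\|M\|\le L^2\|T\|$, this proves \eqref{edge}.\done

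For the converse, consider a matrix $K$ of pairwise form, and let $N_n$ be the proportion of its eigenvalues that are negative. Resampling one asset changes one row and column, so it changes $N_n$ by at most $1/d$. The Efron--Stein inequality gives
\begin{equation}\label{conc}
\operatorname{var}(N_n)\le1/d .
\end{equation}
Define a kernel $\kappa^{(n)}$ by requiring that, for all kernels $A$,
\begin{equation}\label{Hajek}
\ip{\kappa^{(n)}}A=\E\Bigl[K_{12}\sum_{i=1}^nA(\omega_1^i,\omega_2^i)\Bigr].
\end{equation}
It is the odd part of $\sum_i\E[K_{12}\mid\omega_1^i=x,\omega_2^i=y]$, as in H\'ajek's projection. The intervals are independent, so $\kappa^{(n)}\in\K$. The Cauchy--Schwarz inequality gives $\|\kappa^{(n)}\|^2\le n\E[K_{12}^2]$.

\begin{lemma}\label{L3}
Let $d/n\to\gamma$, and let $K$ be of pairwise form, with $\E[(K_{11}-\delta)^2]\to0$ for some $\delta\in\mathbb R$ and with $n\E[K_{12}^2]$ bounded. If $\E[N_n]\to0$ and $\kappa^{(n)}\to\kappa$ weakly along a subsequence, then $\Psi_\gamma(\kappa)\le\delta$.
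\end{lemma}

\pf The compressions of $\kappa$ to finite-dimensional spaces of bounded odd functions approximate it in norm. It suffices to prove the bound for such a compression, say $\kappa^0=\sum_at_a\phi_a\otimes\phi_a$. Define $M$ by \eqref{M}. Along a further subsequence, its mean spectral distribution converges to a law $\nu$ with finite moments. For $\operatorname{Im}z>0$, put
\[
G=(M-z)^{-1},\qquad g=g(z)=\int\frac{\nu(\mathrm dx)}{x-z}.
\]
A perturbation of bounded rank changes $\tr G$ by $O(1)$. So $d^{-1}\tr G\pto g$, again by the Efron--Stein inequality. We will test $K$ against the PSD matrix $\operatorname{Im}G$.

\textit{Part I: The entries of $G$.} Let $Z_*$ be $Z$ without its first two rows, and let $G_*$ be the corresponding resolvent. Set
\[
\Q=\T-\T Z_*'G_*Z_*\T/n .
\]
This matrix is independent of the first two assets, and its norm is bounded in every $L^q$. By the Schur complement formula, the upper $2\times2$ block of $G$ is the inverse of the matrix with entries $b_{jk}=Z_j'\Q Z_k/n-z1_{\{j=k\}}$.

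Partition $\Q$ into $r\times r$ blocks, indexed by intervals. Changing the sign of all paths in one interval shows that the off-diagonal blocks have mean zero. Let $U$ consist of the columns of $Z_*$ from interval $i$, and let $G_\circ$ be $G_*$ computed without that interval. The resolvent identity gives
\[
\Q_{ii}(\Id+WT)=T,\qquad W=U'G_\circ U/n .
\]
Given $G_\circ$, the matrix $W$ has mean $(\tr G_\circ/n)\Id$, and its entries have variance $O(1/n)$. Thus $W\pto\gamma g\,\Id$. Since $\Q_{ii}$ is tight and $T$ is invertible, $\Id+\gamma gT$ is invertible and
\[
\Q_{ii}\to Q=T(\Id+\gamma gT)^{-1}\quad\text{in }L^1 .
\]
The blocks $\Q_{ii}$ are identically distributed. A second variance calculation, now given $\Q$, yields $b_{jj}\pto\tr Q-z$. Moreover $\E|b_{12}|^4=O(n^{-2})$, because $Z_1$ is a sub-Gaussian vector independent of $\Q Z_2$. As $\E[G_{11}]\to g$, we conclude that $G_{11},G_{22}\pto g$ and
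\begin{equation}\label{MP}
\frac1g=-z+\sum_a\frac{t_a}{1+\gamma t_ag}.
\end{equation}
Finally, $G_{12}=-b_{12}(G_{11}G_{22}-G_{12}^2)$. The factor in parentheses is bounded and converges in probability to $g^2$. Hence
\begin{equation}\label{G12}
n\,\E|G_{12}+g^2b_{12}|^2\to0 .
\end{equation}

\textit{Part II: Positivity.} Because $K$ is pairwise, $\Q$ is independent of $(K_{12},Z_1,Z_2)$. We may therefore replace $\Q$ by its block diagonal mean in $\E[K_{12}b_{12}]$. Equations \eqref{Hajek} and \eqref{G12} then give $n\E[K_{12}G_{12}]\to-g^2\tr(TQ)$. By exchangeability and \eqref{MP},
\begin{equation}\label{trace}
\frac1d\E\tr(KG)\to\delta g-\gamma g^2\sum_a\frac{t_a^2}{1+\gamma t_ag}
=\int\frac{x+\delta-\tau}{x-z}\,\nu(\mathrm dx).
\end{equation}
The negative part of $K$ satisfies $d^{-1}\E\tr K_-\le(\E[N_n]\,d^{-1}\E\tr K^2)^{1/2}\to0$. So the limit in \eqref{trace} has a nonnegative imaginary part for every $z$. By Stieltjes inversion, $\nu$ is supported on $[\tau-\delta,\infty)$.

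For real $x<\tau-\delta$, put $t=1/(\gamma g(x))>0$. Equation \eqref{MP} becomes
\[
\tau-x=\gamma t+\sum_a\frac{t_a^2}{t+t_a}.
\]
All denominators are positive as $x\to-\infty$. They stay positive as $x$ increases, because $t$ is continuous in $x$ and the left-hand side is finite. Hence $\Psi_\gamma(\kappa^0)\le\tau-x$, and we let $x\uparrow\tau-\delta$.\done

We can now prove the theorem. Lemma \ref{L1} is applied to the ranges of $x+y$ and $x-y$.

\medskip\noindent\textbf{Proof of (i).} Let $\chi(x)=\int\kappa^+(x,y)\mu(\mathrm dy)$, which has mean zero, and put $\eta_m=\|\chi\|$. The function $R^2$ is even. By Mehler's formula, the component of $\chi$ in chaos $2l$, $l\ge1$, is that of $R^2$ multiplied by $(2^{1-l}-1)/(2\lambda_{2,m})$. If $\chi=0$, then $R^2$ has no component beyond the second chaos, and $\kappa^R$ is bilinear. This contradicts Lemma \ref{L1}(a), so $\eta_m>0$.

Let $Y_j=n^{-1}\sum_i\chi(\omega_j^i)$, and write
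\[
RRC^+=\Id+\mathbf 1Y'+Y\mathbf 1'+B+\Delta,
\]
where $\Delta$ is diagonal and $B$ has zero diagonal. The Frobenius norm of $\Delta$ is $O_p(\sqrt{d/n})$. The entries of $B$ average $\kappa^+(x,y)-\chi(x)-\chi(y)$, which integrates to zero in each argument. Thus $\E[B_{12}B_{23}B_{34}B_{41}]=O(n^{-3})$ and $\E[B_{12}^4]=O(n^{-2})$. It follows that $\E\tr B^4=O(d^4n^{-3}+d^3n^{-2})$, and $\|B+\Delta\|=o_p(d/\sqrt n)$. The smallest eigenvalue of $\mathbf 1Y'+Y\mathbf 1'$ is
\[
\mathbf 1'Y-\sqrt d\,|Y|=-(\eta_m+o_p(1))\,d/\sqrt n .
\]

\noindent\textbf{Proof of (ii).} Since $R$ is a seminorm, $|\kappa^R(x,y)|\le2R(x)R(y)/\lambda_{2,m}$. The diagonal of $RRC$ converges uniformly to one, by Bernstein's inequality. So Lemma \ref{L2} gives the lower bound on $\lambda_{\min}$. If $x>1-\Psi_\gamma(\kappa^R)$, apply Lemma \ref{L3} to $RRC-x\,\Id$, for which $\kappa^{(n)}=\kappa^R$. It shows that $\liminf\E[N_n]>0$, and \eqref{conc} gives the matching upper bound.

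Suppose that $\kappa^R$ were a PSD operator. As it is continuous, its trace would be $\int\kappa^R(x,x)\mu(\mathrm dx)=1$, and Lemma \ref{L1} would give $\kappa^R=0$. Hence $\kappa^R$ has a negative eigenvalue, and $t$ is bounded away from zero in \eqref{Psi}. Consequently $\Psi_\gamma(\kappa^R)$, which is concave in $\gamma$, increases strictly and continuously from $0$ to $\infty$.

For $m=\infty$, the moments in Garman and Klass (1980) give $\operatorname{cov}(R^2,e^2)=7\zeta(3)/4$. The largest eigenvalue of $\kappa^R$ therefore satisfies
\[
\kappa_1\ge\ip{\kappa^R}{e\otimes e}=\frac{7\zeta(3)}{32\log2}>0.379 .
\]
Since $\|\kappa^R\|^2<0.2037$, all other eigenvalues are less than $0.246$ in absolute value. With $t=1/2$,
\[
\Psi_{1.2}(\kappa^R)\le0.6+\frac{\kappa_1^2}{0.879}+\frac{0.2037-\kappa_1^2}{0.254}<1 .
\]
This proves that $\gamma_R>1.2$.\done

\subsection{Proof of Theorem \ref{T2}}
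Call a kernel \textit{feasible} if it satisfies the constraints in \eqref{V}.

(i) By \eqref{conc}, it suffices to show that $\liminf\E[N_n]>0$. Otherwise there is a subsequence along which $\E[N_n]\to0$ and $\kappa^{(n)}$ converges weakly to some $\kappa\in\K$. We have $\|\kappa\|^2\le v(K)$, and $\ip\kappa S=1$ by \eqref{LU}. Lemma \ref{L3} gives $\Psi_\gamma(\kappa)\le1$. So $\kappa$ is feasible, which contradicts $v(K)<V(\gamma)$.

(ii) Choose $A\in\K$ with $\ip AS-F(A)>\gamma$. Taking $t=1/\ip AS$ shows that $\bar\kappa=A/\ip AS$ is feasible, with $\Psi_\gamma(\bar\kappa)<1$. Mixing a nearly optimal feasible kernel with a small multiple of $\bar\kappa$ gives a nearly optimal kernel for which the inequality is strict. Bounded continuous kernels are dense in $\K$, as is seen by symmetrizing continuous functions of $D$. After approximating and rescaling, we obtain a bounded continuous $\kappa\in\K$ with
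\[
\ip\kappa S=1,\qquad\|\kappa\|^2\le V(\gamma)+\epsilon,\qquad\Psi_\gamma(\kappa)<1 .
\]
Let $K$ equal $B(\kappa)$ off the diagonal and $RRV$ on it. This estimator is locally unbiased, and $v(K)=\|\kappa\|^2$. Lemmas \ref{L2} and \ref{L3} give $\lambda_{\min}(K)\pto1-\Psi_\gamma(\kappa)>0$, as in the proof of Theorem \ref{T1}(ii).\done

\subsection{Proof of Theorem \ref{T3}}
Let $m<\infty$ and $A\in\K$. With $x_l=\ip{A\xi_l}{\xi_l}$, equations \eqref{score} and \eqref{Peierls} give
\[
\ip AS-F(A)\le\sum_{l=1}^m\bigl(x_l-f(x_l)\bigr)\le m .
\]
So $\gamma_c\le m$.

We record a consequence of Lemma \ref{L1}, valid for all $m$. Suppose that $\kappa\in\K$, $\ip\kappa S=1$, and
\begin{equation}\label{zero}
\liminf_{t\downarrow0}\,tF(\kappa/t)\le1 .
\end{equation}
Then $\kappa$ has no negative eigenvalue, and $\tr\kappa\le1$ by monotone convergence. By Lemma \ref{L1}, this is impossible for ranges, and it forces $\kappa=e\otimes e$ for bars.

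Let $m=\infty$, and suppose that $\gamma_c=\infty$. Then there is a feasible kernel for every $\gamma\ge1$. These kernels are bounded in norm, since for each of them some $t$ satisfies $t+\|\kappa\|^2/(t+\|\kappa\|)\le2$. Take a weak limit $\kappa$ along a sequence $\gamma\to\infty$. Then $\ip\kappa S=1$. Monotonicity in $\gamma$ and weak lower semicontinuity give $\Psi_\gamma(\kappa)\le1$ for every $\gamma$. This implies \eqref{zero}, a contradiction. Hence $\gamma_c<\infty$.

Next, let $\gamma>\gamma_c$, and let $\kappa$ be feasible. By \eqref{gc},
\[
t\{\gamma+F(\kappa/t)\}\ge1+(\gamma-\gamma_c)t\qquad\text{for all }t>0 .
\]
The infimum of the left-hand side is at most one, so it is approached as $t\downarrow0$, and \eqref{zero} holds. There is thus no feasible kernel for ranges. For bars, the only feasible kernel is $e\otimes e$, which has norm one.

Finally, consider bars with $\I>1$ and $\gamma<\gamma_c$. The feasible set is convex and contains $e\otimes e$. To prove $V(\gamma)<1$, it is enough to find a feasible $\kappa$ with $\ip\kappa{e\otimes e}<1$, since a small step from $e\otimes e$ towards $\kappa$ reduces the norm. If $\gamma<1$, then $\Psi_\gamma(e\otimes e)<1$, and we take a mixture of $e\otimes e$ and $S/\I$ with small weight on the latter. If $\gamma\ge1$, take $\bar\kappa$ from the previous proof and put $x=\ip{\bar\kappa}{e\otimes e}$. By \eqref{Peierls}, $tF(\bar\kappa/t)\ge tf(x/t)\ge x-t$. Hence $x\le\Psi_\gamma(\bar\kappa)<1$.\done

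\subsection{Proof of Theorem \ref{T4}}
\textbf{Proof of (i).} The two paths are independent, so \eqref{score} becomes
\[
S(x,y)=\Xi(x)'\Xi(y)=\sum_{a=1}^rc_a\psi_a(x)\psi_a(y).
\]
Here $r\le m$ counts the positive $c_a$, and the $\psi_a$ are odd orthonormal functions of the bar with moments of all orders. We have $c_a\le1$, with equality only for a linear function of $\xi$ that is determined by the bar. The argument with monotone paths in Lemma \ref{L1}(a) shows that such a function is a multiple of $e$. Thus $c_1=1>c_2$, $\psi_1=e$, and $\I=\sum_ac_a^2$.

Each $\psi_a\otimes\psi_a$ belongs to $\K$. By \eqref{Peierls}, the supremum in \eqref{gc} can be restricted to their span. Hence
\[
\gamma_c=\sum_a\sup_x\{c_ax-f(x)\}=\sum_a\bigl(1-\sqrt{1-c_a}\bigr)^2 .
\]
The bounds in terms of $\I$ follow from $c_1=1$ and $c/2\le1-\sqrt{1-c}\le c$.

It remains to bound $\I\le\sum_ac_a=\E|\Xi|^2$. Let $J$ be the pair of times of the high and the low, which takes at most $(m+1)^2$ values. On $\{J=j\}$, the bar is a function of $P_j\xi$ for an orthogonal projection $P_j$ of rank at most three. Put $\pi_j=\P(J=j\mid P_j\xi)$. A standard Gaussian vector, conditioned on an event of probability $\pi$, has a mean of squared length at most $2\log(1/\pi)$. Apply this to $\xi-P_j\xi$. Two uses of Jensen's inequality then give
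\begin{align*}
\E|\Xi|^2&\le\sum_j\E\Bigl[\pi_j\bigl(|P_j\xi|^2+2\log(1/\pi_j)\bigr)\Bigr]
\le4\sum_j\E\Bigl[\pi_j\log\frac{\exp(|P_j\xi|^2/4)}{\pi_j}\Bigr]\\
&\le4\log\sum_j\E\exp(|P_j\xi|^2/4)\le4\log\bigl(2^{3/2}(m+1)^2\bigr)\le8\log(2m+2).
\end{align*}

\noindent\textbf{Proof of (ii).} Pass to a subsequence along which the left-hand side converges to its lower limit $v$, which we may assume finite. For $j\ne k$, set
\[
N^a_{jk}=\sum_i\psi_a(\omega_j^i)\psi_a(\omega_k^i),\qquad N_{jk}=\sum_{a=1}^rN^a_{jk},\qquad
U_{jk}=\sum_{l\ne j,k}(N_{jl}N_{lk}-N_{jk}),
\]
and let $N_{jj}=0$. Then $(N^2)_{jk}=(d-2)N_{jk}+U_{jk}$. Given assets $j$ and $k$, the terms of $U_{jk}$ are independent and centered. So $U_{jk}$ is orthogonal to $N^1_{jk}$, and $\E[U_{jk}^2]\sim d(nr)^2$.

Along a further subsequence, the averages over $j\ne k$ of $\E[K_{jk}N^a_{jk}]$ and $\E[K_{jk}U_{jk}]/(r\sqrt{dn})$ converge to limits $x_a$ and $w$. The score for $\Sigma_{jk}$ in the full data set is $\sum_ac_aN^a_{jk}$. The unbiasedness assumption and Bessel's inequality give
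\[
\sum_ac_ax_a=1,\qquad v\ge x_1^2+w^2 .
\]

We now test $K$ against two kinds of PSD matrices. The Gram matrix with entries $\sum_i\psi_a(\omega_j^i)\psi_a(\omega_k^i)$ gives $x_a+1/\gamma\ge0$. Expanding $d^{-1}\E\tr[K(\Id-N/d)^2]\ge0$ gives
\[
\sum_ax_a\le1+r/\gamma+rw/\sqrt\gamma .
\]
In both calculations $K_{jj}$ can be replaced by one, by the Cauchy--Schwarz inequality, and in the second we use $\E[(N^2)_{jj}]=(d-1)nr$. Combining these relations,
\[
1+\frac1\gamma\le\sum_ac_a\Bigl(x_a+\frac1\gamma\Bigr)
\le(1-c_2)\Bigl(x_1+\frac1\gamma\Bigr)+c_2\Bigl(1+\frac{2r}\gamma+\frac{r|w|}{\sqrt\gamma}\Bigr).
\]
Hence $x_1\ge1-b(2/\gamma+|w|/\sqrt\gamma)$, and
\[
v\ge2x_1-1+w^2\ge1-\frac{4b}\gamma-\frac{2b|w|}{\sqrt\gamma}+w^2\ge1-\frac{b^2+4b}\gamma .
\]
This completes the proof.\done

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bannouh, K., van Dijk, D. and Martens, M. (2009), `Range-based covariance estimation using high-frequency data: The realized co-range', \textit{Journal of Financial Econometrics} 7, 341--372.

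Bollerslev, T., Li, J. and Li, Q. (2024), `Optimal nonparametric range-based volatility estimation', \textit{Journal of Econometrics} 238, 105548.

Brailovskaya, T. and van Handel, R. (2024), `Universality and sharp matrix concentration inequalities', \textit{Geometric and Functional Analysis} 34, 1734--1838.

Brandt, M. W. and Diebold, F. X. (2006), `A no-arbitrage approach to range-based estimation of return covariances and correlations', \textit{Journal of Business} 79, 61--74.

Cheng, X. and Singer, A. (2013), `The spectrum of random inner-product kernel matrices', \textit{Random Matrices: Theory and Applications} 2, 1350010.

Christensen, K. and Podolskij, M. (2007), `Realized range-based estimation of integrated variance', \textit{Journal of Econometrics} 141, 323--349. Also arXiv:2601.20463.

Fan, Z. and Montanari, A. (2019), `The spectral norm of random inner-product kernel matrices', \textit{Probability Theory and Related Fields} 173, 27--85.

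Feller, W. (1951), `The asymptotic distribution of the range of sums of independent random variables', \textit{Annals of Mathematical Statistics} 22, 427--432.

Garman, M. B. and Klass, M. J. (1980), `On the estimation of security price volatilities from historical data', \textit{Journal of Business} 53, 67--78.

Gordon, Y. (1988), `On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$', in \textit{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, Springer, 84--106.

Li, J., Wang, D. and Zhang, Q. (2024), `Reading the candlesticks: An OK estimator for volatility', \textit{Review of Economics and Statistics} 106, 1114--1128.

Marchenko, V. A. and Pastur, L. A. (1967), `Distribution of eigenvalues for some sets of random matrices', \textit{Mathematics of the USSR-Sbornik} 1, 457--483.

Martens, M. and van Dijk, D. (2007), `Measuring volatility with the realized range', \textit{Journal of Econometrics} 138, 181--207.

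Parkinson, M. (1980), `The extreme value method for estimating the variance of the rate of return', \textit{Journal of Business} 53, 61--65.

Rogers, L. C. G. and Zhou, F. (2008), `Estimating correlation from high, low, opening and closing prices', \textit{Annals of Applied Probability} 18, 813--823.

Schoenberg, I. J. (1942), `Positive definite functions on spheres', \textit{Duke Mathematical Journal} 9, 96--108.

Seginer, Y. (2000), `The expected norm of random matrices', \textit{Combinatorics, Probability and Computing} 9, 149--166.

Silverstein, J. W. and Choi, S.-I. (1995), `Analysis of the limiting spectral distribution of large dimensional random matrices', \textit{Journal of Multivariate Analysis} 54, 295--309.

Simsek, Y. (2025), `Beyond returns: A candlestick-based approach to spot covariance estimation', working paper, Duke University.
\par\endgroup
\end{document}
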